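\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\setlist{topsep=4pt,itemsep=2pt,leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{informaltheorem}{Theorem (informal)}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\DeclareMathOperator{\kl}{kl}

\title{\bfseries Data-Dependent Regret for Adversarial Multiplayer Bandits without Collision Information or Shared Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $m$ cooperating players on $K>m$ arms who cannot detect collisions, share no randomness and have no communication channel. Gan recently obtained regret $O(m^{3/2}\sqrt{KT}\log^2(KT))$ over $T$ rounds against oblivious adversaries.

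We show that the horizon in this bound can be replaced by the difficulty of the reward sequence. Up to an additive $O(K^{13}\log^2(KT))$, one strategy has regret $\widetilde O(\sqrt{\min\{K\Gamma,KL,mQ,KV\}})$ and also $O(\sqrt{mKT})$. Here $\Gamma$ and $L$ are the total reward and loss of the best set of arms, $Q$ is the quadratic variation of the rewards, and $V$ is their variation around a slowly moving baseline. None of these is known to the players. The same strategy tolerates corrupted stochastic rewards, and on Bernoulli rewards it attains the exact asymptotic constant of a centralized learner. The main idea is to make communication pay for itself. Each player privately applies a deliberately oversized linear correction to a common distribution, and the surplus that this earns covers the next message.
\end{abstract}

\section{Introduction}

Suppose that $m$ radios use $K$ channels, and that two radios on one channel destroy each other's packets. The channels may behave arbitrarily, but often they do not. The best ones may be almost always clear, or their quality may drift slowly, or it may be stationary apart from bursts of interference. A central controller can profit from each of these situations without being told which one it faces. Can radios do so when each sees nothing but its own throughput?

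The model is the multiplayer bandit without collision information. Bubeck, Li, Peres and Sellke~\cite{blps} proved that sublinear regret is possible against oblivious adversaries. Gan~\cite{gan} reached $O(m^{3/2}\sqrt{KT}\log^2(KT))$ by sending messages through deliberate collisions. That paper asks whether the factor $m$ above the centralized rate $\sqrt{mKT}$ is needed, whether the logarithms are, and whether logarithmic regret on stochastic rewards can be had at the same time.

The obstacle to any bound below $\sqrt T$ is the cost of talking. The strategy of~\cite{gan} reassigns arms at a rate proportional to its learning rate. Easy reward sequences call for a large learning rate, so this mechanism is most expensive exactly where the regret should be smallest. We reduce the net cost of all communication to a term that is polylogarithmic in~$T$.

\begin{informaltheorem}
Up to constant factors and an additive $O(K^{13}\log^2(KT))$, players without collision information or shared randomness can attain, with a single strategy, the small-reward, small-loss, variation, corruption and worst-case regret bounds of centralized semi-bandit learning.
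\end{informaltheorem}

Table~\ref{tab:landscape} gives the comparison.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Setting & Worst case & Data-dependent\\
\midrule
Centralized~\cite{abl,ito,tih} & $O(\sqrt{mKT})$ & $\widetilde O(\sqrt{K\min\{\Gamma,L,Q\}}+K)$\\
No collision information~\cite{blps} & $\widetilde O(mK^{3/2}T^{1-1/(2m)})$ & ---\\
No collision information~\cite{gan} & $O(m^{3/2}\sqrt{KT}\log^2(KT))$ & ---\\
\textbf{No collision information (Theorem~\ref{thm:main})} & $O(\sqrt{mKT}+E)$ & $\widetilde O(\sqrt{\min\{K\Gamma,KL,mQ,KV\}}+E)$\\
\bottomrule
\end{tabular}
\caption{Regret against oblivious adversaries, with $E\asymp K^{13}\log^2(KT)$.}
\label{tab:landscape}
\end{table}

\subsection{Model and main result}

We use the model of~\cite{gan}. Player $0$ is the \emph{coordinator} and players $1,\ldots,m-1$ are \emph{followers}. They know their labels, $K,m,T$, the current round and a fixed public table. The adversary may read the table and then fixes $r\in[0,1]^{T\times K}$. In round $t$, player $i$ picks $A_{i,t}\in[K]$ from its own history and private coins, and sees only
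\[
 Y_{i,t}=r_t(A_{i,t})\ind\{A_{j,t}\ne A_{i,t}\text{ for all }j\ne i\}.
\]
The letter $S$ always denotes a set of $m$ arms, and $r_t(S)=\sum_{a\in S}r_t(a)$. The regret is $R_T(r)=\Gamma-\E\sum_{t,i}Y_{i,t}$, and we measure the difficulty of $r$ by
\begin{gather*}
 \Gamma=\max_S\sum_tr_t(S),\qquad L=mT-\Gamma,\qquad
 Q=\min_{b\in[0,1]^K}\sum_t\|r_t-b\|_2^2,\\
 V=\min_{b\in[0,1]^{T\times K}}\Big\{\sum_t\max_S\sum_{a\in S}(r_t(a)-b_t(a))^2+m\sum_{t\ge2}\|b_t-b_{t-1}\|_1\Big\}.
\end{gather*}

We also consider random matrices, independent of the players' coins. Let $X_1,X_2,\ldots\in[0,1]^K$ be i.i.d., with means $\mu_a$ and variances $\sigma_a^2$. Assume that the $m$-th largest mean $\mu^*$ exceeds the next one, $\mu^{**}$, and let $S^*$ be the best set. Put
\[
 \delta_a=\Big|\mu_a-\frac{\mu^*+\mu^{**}}2\Big|,\qquad \cH=\sum_a\frac{\sigma_a^2}{\delta_a},\qquad
 \bar R_T=\E\sum_t\Big(r_t(S^*)-\sum_iY_{i,t}\Big).
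\]
Call $r$ \emph{$\cC$-corrupted} if each $X_t$ is independent of $(r_1,\ldots,r_{t-1})$ and $\E\sum_t\|r_t-X_t\|_1\le\cC$. Logarithms are natural, $\kl$ is the Bernoulli relative entropy, and
\[
 N=KT,\qquad \ell=\lceil\log N\rceil,\qquad E=K^{13}\ell^2 .
\]

\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $C$ such that, for all $2\le m<K$ and $T\ge1$, one table and one strategy profile have all of the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every reward matrix satisfies $R_T(r)\le Cm^{3/2}\sqrt{KT}\,\ell^2$ and
\[
 R_T(r)\le C\min\Big\{\sqrt{K\Gamma\log\tfrac Km},\ \sqrt{KL\ell},\ \sqrt{mQ\log\tfrac Km},\ \sqrt{KV\ell},\ \sqrt{mKT}\Big\}+CE .
\]
\item If $r$ is $\cC$-corrupted, then $\bar R_T\le C\big(\cH\ell+\sqrt{(\cH+K)\,\cC\ell}+E\big)$.
\item If $r_t=X_t$ for all $t$, and $K$, $m$ and the law of $X_1$ are held fixed, then
\[
 \limsup_{T\to\infty}\frac{\bar R_T}{\log T}\le\sum_{a\notin S^*}\frac{\mu^*-\mu_a}{\kl(\mu_a,\mu^*)} .
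\]
\end{enumerate}
\end{theorem}

\paragraph{Remarks.}
\begin{enumerate}[label=(\arabic*)]
\item \emph{Comparison with~\cite{gan}.} The first inequality in (i) is the bound of that paper, whose strategy we keep for short horizons. The second can be far smaller. For instance, if individual rewards change value $s$ times in total, then $V\le ms$ and the regret is $O(\sqrt{mKs\ell}+E)$. For $T\ge K^{25}\ell^4$ it also removes the factor $m\log^2(KT)$ from the worst case. We do not improve the worst case for short horizons.
\item \emph{Tightness.} If $K/m\ge8$ is an integer and $T_0\ge K$, every centralized learner has regret $\Omega(\sqrt{mKT_0})$ on some instance of length $T_0$~\cite[Theorem~2]{toprank}. Appending all-zero rounds gives $\Gamma,V\le mT_0$ and $Q\le KT_0$. Appending all-one rounds gives $L\le mT_0$. So each term of the minimum is optimal up to its logarithm. The right side of (iii) is the constant in the centralized lower bound for independent Bernoulli arms~\cite{avw}.
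\item \emph{The table.} As in~\cite{gan}, it is part of the strategy and is known to the adversary. A random table works with probability $1-O(1/N)$.
\end{enumerate}

\subsection{Why communication can pay for itself}

Let the team freeze a vector $\bar x$ of inclusion probabilities while estimated rewards $G=\sum_t\gamma_t$ accumulate. Compared with a learner that updates in every round, it loses a quadratic term $\|G\|^2=\ip G{HG}$, where $H$ is the inverse Hessian of the regularizer. Now let it play $\bar x+\kappa HG_{t-1}$ instead. The correction earns
\[
 \kappa\sum_t\ip{HG_{t-1}}{\gamma_t}=\frac\kappa2\Big(\|G\|^2-\sum_t\|\gamma_t\|^2\Big).
\]
Two features of this identity matter. First, the correction is \emph{linear}. It is therefore a sum of one term per player, and each player can apply its own term without knowing the others. Second, a constant $\kappa$ can be chosen so that the correction earns \emph{more} than freezing loses. The players need to talk only when some private correction becomes large, and by then the expected surplus exceeds the cost of talking. What remains is the usual stability term of centralized learning, to which data-dependent techniques apply.

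\subsection{Related work}

\paragraph{Adversarial rewards.}
The closest work is~\cite{gan}. We take from it the principle that a positive observation certifies the absence of a collision, and the charging of delays to positive rewards. We also follow its plan for agreeing on a table row, in which the coordinator list-decodes private identifiers and then answers the list, and its use of a reference execution. Replacing shared randomness by a table goes back to Newman~\cite{newman}; see also~\cite{blps}. Our initialization costs $O(K^4\ell^2)$ instead of a multiple of $\sqrt T$.

For a single learner, data-dependent bounds appear in~\cite{hk,bcl,wl,ito,tih}, and recently in~\cite{zhang}. Our learner uses several known devices: an added logarithmic barrier~\cite{bcl}, optimistic predictions~\cite{rs} given by the last observation~\cite{wl}, regularization proportional to accumulated stability~\cite{adahedge}, a bonus inversely proportional to the sampling probability~\cite{exp3}, and systematic sampling~\cite{madow}. Synchronizing when a local drift crosses a threshold is familiar from distributed online prediction~\cite{kamp}.

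\paragraph{Stochastic rewards.}
Logarithmic regret without collision information is known for purely stochastic rewards~\cite{lm,hct}. Part (ii) uses the self-bounding argument of~\cite{wl,zs}, which~\cite{zlw} extended to semi-bandits. Part (iii) follows the test-and-switch plan of~\cite{bs}. As in~\cite{ac}, negative regret offsets changes that go unnoticed, and our probing probabilities resemble those of the minimum empirical divergence policy~\cite{ht}. Exact constants for one player under corruption are studied in~\cite{gauss}.

\section{Overview of the strategy and of the proof}\label{sec:overview}

\paragraph{Conventions.}
We write $\lesssim$ for an inequality up to an absolute constant. If $m^{3/2}\sqrt{KT}\le K^{13}$, the players use~\cite[Theorem~1]{gan}, which provides a table and a strategy with $R_T(r)\lesssim m^{3/2}\sqrt{KT}\ell^2$ for every $r$. Until Section~\ref{sec:proof} we assume the opposite inequality, so $T>K^{22}$. Set
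\[
 n=6K\ell,\qquad c=36K^4n,\qquad \Theta=5Kc,\qquad \Lambda=800K^6\Theta,\qquad M=N^4 .
\]
Here $n$ is the decoding length, $c$ bounds the cost of one synchronization, $\Theta$ is the threshold that triggers one, and $\Lambda$ is the initial barrier weight. Note that $K\Lambda\ell\lesssim E$.

Each player rounds its observation at random to an adjacent multiple of $1/N$, preserving the mean. No entry of $r$ is seen by two players, so this amounts to rounding the matrix in advance. Until Section~\ref{sec:proof}, $r$ is such a \emph{grid matrix}. A \emph{hit} of a player is a round in which it observes a positive value. Put $\chi_t(a)=\ind\{r_t(a)>0\}$ and $g_t=\sum_a\chi_t(a)$. The regret of round $t$ is at most $g_t$.

\paragraph{Three stages.}
The table consists of an identification array and $M$ independent rows. The coordinator privately draws a uniform row index $J$.
\begin{enumerate}
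\item In the \emph{trial}, the players guess a best set and monitor it until an alarm is raised. This costs $O(K^3\ell^2)$ on every matrix. It is needed only for Theorem~\ref{thm:main}(iii).
\item In \emph{initialization}, the followers learn $J$. This costs $O(K^4\ell^2)$.
\item In \emph{learning}, the players use row $J$ as shared randomness. They alternate between silent \emph{phases} and \emph{exchanges} that add up their statistics.
\end{enumerate}

\paragraph{The reference execution.}
Sections~\ref{sec:learner}--\ref{sec:trial} analyze the \emph{reference execution}, in which followers test only the true row $J$. There we fix $r$ and the identification array first and draw row $J$ afterwards, so its entries for round $t$ are independent of the past. The execution \emph{fails} if a player mishears a word (Section~\ref{sec:comm}) or initialization goes wrong (Section~\ref{sec:init}). Let $T'$ be the first round at whose end a failure occurs, or $T$ if there is none. The event $\{t\le T'\}$ is determined before round $t$. If an error ever leaves a player's rule undefined, it plays arm $1$ from then on.

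\paragraph{Open problems.}
We have not optimized the exponent $13$. Can the additive term be made nearly linear in $K$? Can the factor $m$ in the second term of $V$ be removed?

\paragraph{Organization.}
Section~\ref{sec:learner} treats one phase and Section~\ref{sec:comm} one exchange. Section~\ref{sec:total} combines them. Sections~\ref{sec:init} and~\ref{sec:trial} give the two earlier stages. Section~\ref{sec:proof} fixes the table and proves Theorem~\ref{thm:main}, and Section~\ref{sec:complexity} discusses computation.

\section{The anchored learner}\label{sec:learner}

\subsection{The anchor}

For a nonnegative vector, $|\cdot|$ denotes the sum of its entries. The common state is a pair $Z,\Sigma\in\mathbb R^K$. Initially $Z=0$ and $\Sigma_a=\Lambda\ell$, and $\Sigma$ never decreases. On $\mathcal X=\{x\in(0,1)^K:|x|=m\}$ define
\[
 \psi_\Sigma(x)=\sum_a\frac{\Sigma_a}\ell\log\frac1{x_a(1-x_a)}
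 +|\Sigma|\Big(2-\frac{\sum_a\sqrt{x_a}}{\sqrt{mK}}-\frac{\sum_ax_a\log(1/x_a)}{m\log(K/m)}\Big).
\]
The last two fractions lie in $[0,1]$. Hence $\psi_\Sigma$ is nonnegative and nondecreasing in $\Sigma$. Let
\[
 \Phi(Z,\Sigma)=\max_{x\in\mathcal X}\{\ip Zx-\psi_\Sigma(x)\},
\]
and call the unique maximizer $\bar x$ the \emph{anchor}. Put $v_a=\bar x_a(1-\bar x_a)$ and $h_a=1/\partial_a^2\psi_\Sigma(\bar x)$. Differentiating the three parts of $\psi_\Sigma$ gives
\begin{equation}\label{eq:h}
 h_a\le\min\Big\{\frac{2\ell v_a^2}{\Sigma_a},\ \frac{4\sqrt{mK}\,\bar x_a^{3/2}}{|\Sigma|},\ \frac{m\log(K/m)\,\bar x_a}{|\Sigma|}\Big\},
 \qquad\text{so}\quad h_a\le\frac{2v_a^2}\Lambda .
\end{equation}
Let $H=\operatorname{diag}(h)-hh^\top/|h|$ and $\|y\|^2=\ip y{Hy}=\min_\lambda\sum_ah_a(y_a-\lambda)^2$. The entries of $Hy$ are $h_a(y_a-\lambda)$ for the minimizing $\lambda$, and they sum to zero. Therefore
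\begin{equation}\label{eq:norm}
 \|y\|^2\le\sum_ah_ay_a^2,\qquad |(Hy)_a|\le v_a\sqrt{2/\Lambda}\,\|y\|,
\end{equation}
and
\begin{equation}\label{eq:small}
 \|y\|\le\sqrt{2/\Lambda}\,\ip{\bar x}y\le\tfrac12\qquad\text{for }y\in[0,1]^K .
\end{equation}

\begin{lemma}[One update]\label{lem:update}
If $\Sigma'\ge\Sigma$ and $\|y\|^2\le\Lambda/512$, then $\Phi(Z+y,\Sigma')\le\Phi(Z,\Sigma)+\ip{\bar x}y+\|y\|^2$.
\end{lemma}
\begin{proof}
By monotonicity we may take $\Sigma'=\Sigma$. Let $\mathcal D(x)$ be the Bregman divergence of $\psi_\Sigma$ from $\bar x$. By optimality of $\bar x$, it suffices to show $f(x):=\ip y{x-\bar x}-\mathcal D(x)\le\|y\|^2$ on $\mathcal X$.

Put $s^2=\sum_a(x_a-\bar x_a)^2/h_a$. The entries of $x-\bar x$ sum to zero, so $\ip y{x-\bar x}\le\|y\|s$. If $s^2\le\Lambda/32$, then $|x_a-\bar x_a|\le v_a/4$ by~\eqref{eq:h}. The derivative $\partial_a^2\psi_\Sigma$ is a positive combination of $x_a^{-2}$, $(1-x_a)^{-2}$, $x_a^{-3/2}$ and $x_a^{-1}$. On the segment from $\bar x$ to $x$ it is thus at least $(4/5)^2/h_a\ge1/(2h_a)$. Hence $f(x)\le\|y\|s-s^2/4\le\|y\|^2$. The middle expression is nonpositive at $s^2=\Lambda/32$. Since $f$ is concave and $f(\bar x)=0$, we get $f\le0$ for all larger $s$.
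\end{proof}

\subsection{Sampling with private corrections}

For each round the row supplies, independently, a fair choice between DATA and STEER, a uniform ordered pair $(a,b)$ of distinct arms, a uniform $\zeta\in[0,1)$, and a uniform permutation $\pi$ of $\{0,\ldots,m-1\}$. Tile $[0,m)$ by half-open intervals of lengths $\bar x_1,\ldots,\bar x_K$, with arm $a$ first, arm $b$ last and the others in increasing order. Player $i$ is \emph{allotted} the arm whose interval contains $\zeta+\pi(i)$. The allotted arms are distinct, and each player is allotted arm $a'$ with probability $\bar x_{a'}/m$.

Player $i$ holds a private \emph{correction} $d^i\in\mathbb R^K$ whose entries sum to zero. Put $f^i_{ab}=(d^i_a)^-(d^i_b)^+/|(d^i)^+|$, with $f^i=0$ if $d^i=0$. The player takes its allotted arm, with one exception. If the round is STEER, $\pi(i)=0$ and $\zeta<2mK(K-1)f^i_{ab}$, it takes $b$.

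\begin{lemma}[Corrections add]\label{lem:sample}
Suppose that all players follow this rule and $|d^i_a|\le v_a/(2K^3)$ for all $i,a$. Then there is no collision, and arm $a$ is played with probability $\bar x_a+\sum_id^i_a$.
\end{lemma}
\begin{proof}
We have $f^i_{ab}\le\min\{|d^i_a|,|d^i_b|\}$, so a move requires $\zeta<\min\{\bar x_a,1-\bar x_b\}$. In that case the mover is allotted $a$ and nobody is allotted $b$. Player $i$ moves from $a$ to $b$ with probability exactly $f^i_{ab}$. Finally, $\sum_{a,b}f^i_{ab}(\mathbf e_b-\mathbf e_a)=d^i$, where $\mathbf e_a$ are the unit vectors.
\end{proof}

\subsection{One phase}

The state, and hence $\bar x$ and $H$, are fixed during a phase. Player $i$ enters it with three zero vectors: a reward estimate $G^i$, a vector of charges $B^i$ and a prediction $p^i$. Let $\kappa=4+2/m$. In each round in which it is \emph{playing} the phase, it does the following.
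\begin{enumerate}
\item It chooses an arm $A$ by the rule above with $d^i=\kappa H(G^i+p^i/m)$, and observes $Y$.
\item It sets $z^i=2(Y-p^i_A)\mathbf e_A/\bar x_A$ on DATA and $z^i=0$ on STEER. It adds $\gamma^i=p^i/m+z^i$ to $G^i$.
\item On DATA it adds the \emph{charge} $h_A(z^i_A)^2$ to $B^i_A$ and then sets $p^i_A=Y$.
\item If $\|G^i\|^2+|B^i|\ge\Theta$, it leaves the phase.
\end{enumerate}
A player may also leave because another one has, as described in Section~\ref{sec:comm}. Its vectors are then frozen.

Each charge is at most $8/\Lambda$, and $\|\gamma^i\|\le1$ by~\eqref{eq:small}. So at all times
\begin{equation}\label{eq:bounded}
 \|G^i\|\le2\sqrt\Theta,\qquad |B^i|\le\Theta+1 .
\end{equation}
A playing player has $\|G^i+p^i/m\|\le2\sqrt\Theta$. By~\eqref{eq:norm}, $|d^i_a|\le10v_a\sqrt{2\Theta/\Lambda}=v_a/(2K^3)$, as Lemma~\ref{lem:sample} requires.

After the phase, the state becomes
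\begin{equation}\label{eq:close}
 Z'_a=Z_a+\frac{c+\sum_i\lceil\bar x_aG^i_a\rceil}{\bar x_a},\qquad
 \Sigma'_a=\Sigma_a+\sum_i\lceil B^i_a\rceil .
\end{equation}
The bonus $c/\bar x_a$ will cover the rewards missed while the players communicate. For the analysis put
\[
 G=\sum_iG^i,\qquad B=\sum_iB^i,\qquad \Psi=\ip{\bar x}G+2\|G\|^2+\sum_i\|G^i\|^2 .
\]
The next lemma shows that the update needs only the first two terms of $\Psi$. The one after it shows that the team earns all three.

\begin{lemma}[Closing a phase]\label{lem:close}
We have $\Sigma'\le2\Sigma$ and $\Phi(Z',\Sigma')-\Phi(Z,\Sigma)\le\Psi-\sum_i\|G^i\|^2+3Kc$.
\end{lemma}
\begin{proof}
By~\eqref{eq:bounded}, $\Sigma'_a-\Sigma_a\le m(\Theta+2)\le\Lambda\ell\le\Sigma_a$. Write $Z'-Z=G+w$. Then $c\le\bar x_aw_a\le2c$, so $\ip{\bar x}w\le2Kc$ and $\|w\|^2\le8Kc^2/\Lambda\le c$. Also $\|G+w\|^2\le4K^2\Theta\le\Lambda/512$. Lemma~\ref{lem:update} bounds the increase of $\Phi$ by $\ip{\bar x}G+2Kc+2\|G\|^2+2c$.
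\end{proof}

Call a round \emph{clean} if all $m$ players are playing. Let $\E_t$ denote expectation given the history before round $t$.

\begin{lemma}[Drift]\label{lem:drift}
Suppose that in round $t$ some players are playing the phase, and all others pick independent uniform arms. Let $\beta_t$ be the conditional expectation of the total charge in this round, and let $\Delta\Psi$ be the change of $\Psi$.
\begin{enumerate}[label=(\alph*)]
\item If the round is clean, the expected team reward is $\ip{x_t}{r_t}$, where $x_t=\bar x+\sum_id^i$ satisfies $|x_t(a)-\bar x_a|\le v_a/2$. Moreover, $\E_t\Delta\Psi\le\ip{x_t}{r_t}+5\beta_t$.
\item In any case, $\E_t\Delta\Psi\le2\ip{\bar x}{r_t}+5\beta_t$.
\item The expected increment of $G$ is nonnegative, and it equals $r_t$ in a clean round.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $r=r_t$, let $P$ be the set of playing players, and put $\rho=(1-1/K)^{m-|P|}$. For $i\in P$ we have $\E_tz^i=(\rho r-p^i)/m$, so $\E_t\gamma^i=\rho r/m$. This proves (c).

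The vectors $z^i$ have disjoint supports. By~\eqref{eq:norm}, both $\E_t\|\sum_iz^i\|^2$ and $\sum_i\E_t\|z^i\|^2$ are at most $\beta_t$, and so are the corresponding variances. Expanding the squares, with $\alpha=\rho|P|/m\le1$, gives
\begin{equation}\label{eq:expand}
 \E_t\Delta\Psi\le\alpha\ip{\bar x}r+4\alpha\ip{HG}r+\frac{2\rho}m\sum_{i\in P}\ip{HG^i}r+\frac\kappa2\|r\|^2+3\beta_t .
\end{equation}
By~\eqref{eq:bounded} and~\eqref{eq:small}, the three middle terms total at most $11m\sqrt\Theta\,\|r\|\le\ip{\bar x}r$. This proves (b).

In a clean round, $\alpha=\rho=1$ and
\[
 \beta_t=\frac2m\sum_{i,a}\frac{h_a}{\bar x_a}(r(a)-p^i_a)^2\ge\frac2m\sum_i\|r-p^i\|^2 .
\]
Averaging $\|r\|^2\le2\ip{Hp^i}r+\|r-p^i\|^2$ over $i$ yields $\|r\|^2\le\frac2m\sum_i\ip{Hp^i}r+\beta_t/2$. Substituting in~\eqref{eq:expand} gives $\E_t\Delta\Psi\le\ip{x_t}r+(3+\kappa/4)\beta_t$. The rest of (a) follows from Lemma~\ref{lem:sample} and the bound on $d^i$.
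\end{proof}

\section{Communication of sums}\label{sec:comm}

\subsection{Message decoding}

An \emph{exchange word} is a triple of integers $(e,i,y)$ with $0\le e\le T$, $0\le i\le m$ and $-3N\le y\le3N$. There are at most $N^3$ of them. There is also one word for each $s\in[M]$, the \emph{greeting to $s$}. For every round $t$ and word $w$, the row contains an independent uniform arm $F_t(w)$.

To \emph{speak} $w$ in round $t$ is to play $F_t(w)$. A hit in round $t$ \emph{refutes} $w$ if it occurs on arm $F_t(w)$. A hit never refutes a word that another player is speaking. A player \emph{hears} $w$ when it has had at least $n$ hits and none of the last $n$ refutes $w$. It remembers what it has heard. Listening places no constraint on the listener's arm, so it costs nothing.

A player \emph{mishears} if it hears an exchange word that nobody spoke in any of those $n$ rounds.

\begin{lemma}[Decoding]\label{lem:decode}
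The probability that some player mishears is at most $N^{-2}$.
\end{lemma}
\begin{proof}
Fix a player, a word $w$ and a starting round. In a round in which nobody speaks $w$, all arms and observations are determined without $F_t(w)$. A hit in such a round therefore refutes $w$ with conditional probability $1/K$. The probability that the next $n$ hits all fall in such rounds, and that none refutes $w$, is at most $(1-1/K)^n\le N^{-6}$. There are at most $mTN^3\le N^4$ choices.
\end{proof}

\subsection{One exchange}

In exchange $e$, player $i$ has an integer input $y_i$, and all players learn $\sum_iy_i$.
\begin{enumerate}
\item On entering, player $i$ starts to speak its \emph{report} $(e,i,y_i)$.
\item When the coordinator has entered and has heard a report of exchange $e$ from every follower, it switches to the \emph{total} $(e,m,\sum_iy_i)$.
\item A follower leaves when it has heard a total of exchange $e$.
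\item The coordinator leaves when every follower's report has been refuted by one of the hits it received while speaking the total.
\end{enumerate}

In the learning stage each player goes through exchange $0$, with input zero, and then phase $1$, then $2K$ exchanges, then phase $2$, and so on. The $2K$ exchanges compute the sums in~\eqref{eq:close}. Their inputs lie in $[-3T,3T]$. A player leaves a phase, and enters the next exchange, as soon as it reaches its threshold or has heard any report of that exchange. All these changes happen between rounds.

Through round $T'$, every exchange word that has been heard was really spoken. So all sums are correct, no follower leaves an exchange before everyone has entered it, and the coordinator leaves last. It follows that all players who are playing in a given round are in the same phase. The others speak distinct words, so their arms are independent and uniform, as Lemma~\ref{lem:drift} requires.

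Let $\cL$ be the set of rounds from the coordinator's entry into exchange $0$ through $T'$. At its start all followers are in exchange $0$, since otherwise initialization has failed. A round of $\cL$ that is not clean \emph{belongs} to the first exchange that the coordinator has not left. Some player has then entered that exchange. For such a round put
\[
 \omega_t=\begin{cases}\ip{\bar x}{\chi_t}&\text{if some player is still in the preceding phase, with anchor }\bar x,\\ g_t&\text{otherwise.}\end{cases}
\]

\begin{lemma}[Cost of an exchange]\label{lem:exchange}
Given the history at any earlier time, the expected sum of $\omega_t$ over the rounds belonging to one exchange is at most $18K^3n=c/(2K)$.
\end{lemma}
\begin{proof}
These rounds form four consecutive, possibly empty, segments.
\begin{enumerate}[label=(\alph*)]
\item Some players are still in the preceding phase. One fixed report is spoken throughout, so each of them enters within $n$ of its hits.
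\item All have entered and the coordinator speaks its report. It hears all other reports within $n$ hits.
\item The coordinator speaks the total and some followers have not left. Each leaves within $n$ of its hits.
\item Only the coordinator remains. Within $n$ hits it refutes all reports, or it mishears and $\cL$ ends.
\end{enumerate}
In each round designate the awaited player with the smallest label. Designated players receive at most $(2m+1)n\le3mn$ hits in all.

Speakers other than the designated player avoid a given arm with probability at least $(1-1/K)^{K-1}\ge1/3$. In segment (a), DATA rounds therefore give the designated player a hit with probability at least $\ip{\bar x}{\chi_t}/(6m)$. In the other segments it is itself a speaker and picks a given arm with probability $1/K$. With probability at least $1/(2m)$, the round is DATA and that arm is allotted to no other player, so no playing player uses it. Its hit probability is then at least $g_t/(6mK)$.

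In every case the hit probability is at least $\omega_t/(6mK)$. Summing conditional expectations gives $\E\sum_t\omega_t\le18m^2Kn$.
\end{proof}

\section{Total regret of the learner}\label{sec:total}

Let $\cP\subseteq\cL$ be the set of rounds in which some player is playing. For $t\in\cP$, write $\bar x_t$ and $v_t$ for the vectors of the phase in use. Let $p_{\cL}=\Pr(\cL\ne\varnothing)$. Fix $S$ and put
\[
 \widetilde R=\E\Big[\sum_{t\in\cL}r_t(S)-\sum_{t\in\cL\text{ clean}}\ip{x_t}{r_t}\Big].
\]
Rewards are nonnegative, so $\widetilde R$ bounds the expected regret against $S$ on $\cL$.

\begin{proposition}[Learning bound]\label{prop:learn}
For every $b\in[0,1]^{T\times K}$,
\[
 \widetilde R\lesssim p_{\cL}E+\min\Big\{\sqrt{mKT},\ \sqrt{mQ\log\tfrac Km},\ \sum_a\sqrt{\ell\,U_a(b)}\Big\},
\]
where $U_a(b)=\E\sum_{t\in\cP}v_t(a)(r_t(a)-b_t(a))^2+m\sum_{t\ge2}|b_t(a)-b_{t-1}(a)|$.
\end{proposition}
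\begin{proof}
Whether $\cL$ is nonempty is known before its first round. We condition on this event and prove the bound with $E$ in place of $p_{\cL}E$. Multiplying by $p_{\cL}$ then gives the claim.

Let $k$ be the number of phases entered by some player before the arms of round $T'$ are chosen. A subscript $j$ denotes the state and anchor of phase $j$, or the final value of one of its vectors. For the analysis, close phase $k$ by~\eqref{eq:close} at the end of round $T'$. By Lemma~\ref{lem:exchange},
\begin{equation}\label{eq:omega}
 \E\sum_{t\in\cL\text{ not clean}}\omega_t\le c(1+\E k).
\end{equation}
In every round of $\cP$ that is not clean, $\ip{\bar x_t}{\chi_t}\le\omega_t$.

\emph{Step 1: the surplus pays for the exchanges.}
Lemma~\ref{lem:drift} and~\eqref{eq:omega} give
\[
 \E\sum_j\Psi_j\le\E\sum_{t\text{ clean}}\ip{x_t}{r_t}+5\,\E\sum_j|B_j|+2c(1+\E k).
\]
The first player to leave a phase cannot have heard a report, so it has reached its threshold. Hence $\sum_j(\sum_i\|G^i_j\|^2+|B_j|)\ge\Theta(k-1)$, with each norm taken in its own phase. Now sum Lemma~\ref{lem:close} over $j$, using $\Phi(Z_1,\Sigma_1)\le0$ and $\sum_j|B_j|\le|\Sigma_{k+1}|$. Since $\Theta-3Kc-2c\ge Kc$, we obtain
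\begin{equation}\label{eq:upper}
 \E\,\Phi(Z_{k+1},\Sigma_{k+1})\le\E\sum_{t\text{ clean}}\ip{x_t}{r_t}+6\,\E|\Sigma_{k+1}|+\Theta+2c-Kc\,\E k .
\end{equation}

\emph{Step 2: the comparator.}
In the $2K$ exchanges after phase $j$ we have $\bar x_j(a)r_t(a)\le\omega_t$. Condition on the history when phase $j$ is first entered. By Lemma~\ref{lem:exchange}, the expected reward of arm $a$ in these exchanges is at most $c/\bar x_j(a)$, which is the bonus in~\eqref{eq:close}. Lemma~\ref{lem:drift}(c) accounts for the clean rounds. Thus $\E Z_{k+1}(a)$ is at least the expected reward of $a$ in all rounds of $\cL$ outside exchange $0$. In exchange $0$, the set $S$ earns at most $c$ in expectation.

Take $x^S=(1-1/T)\ind_S+(m/N)\ind\in\mathcal X$. Its entries lie in $[1/N,1-1/N]$, so $\psi_\Sigma(x^S)\le4|\Sigma|$. Therefore
\[
 \E\,\Phi(Z_{k+1},\Sigma_{k+1})\ge\E\sum_{t\in\cL}r_t(S)-m-c-4\,\E|\Sigma_{k+1}| .
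\]
Together with~\eqref{eq:upper}, this gives
\begin{equation}\label{eq:sigma}
 \widetilde R\le10\,\E|\Sigma_{k+1}|+2\Theta-Kc\,\E k .
\end{equation}

\emph{Step 3: exceptional charges.}
A \emph{sample} is an observation of a playing player in a DATA round. For a sample of arm $a$ at time $t$, let $t^-$ be the time of the same player's previous sample of $a$ in the same phase. Put $\varrho=(r_t(a)-r_{t^-}(a))^2$, and $\varrho=0$ if there is no previous sample. Call a sample \emph{spoiled} if a collision erased a positive reward. The charge of a sample equals $4h_a\varrho/\bar x_a^2$, unless it is a first sample, is spoiled, or has a spoiled predecessor. So
\begin{equation}\label{eq:growth}
 \Sigma_{j+1}(a)-\Sigma_j(a)\le\sum_{\text{samples of $a$ in phase }j}\frac{4h_a\varrho}{\bar x_a^2}+\varepsilon_{j,a},
\end{equation}
where $\varepsilon_{j,a}$ is $m$, for rounding, plus $8/\Lambda$ for each exceptional sample. A phase has at most $mK$ first samples. The expected number of spoiled samples is bounded by~\eqref{eq:omega}. Hence $\varepsilon=\sum_{j,a}\varepsilon_{j,a}$ satisfies $\E\varepsilon\le K^2\E k+1$.

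\emph{Step 4: three bounds on $\Sigma$.}
Suppose $0<s_j\le s_{j+1}\le2s_j$ and $s_{j+1}-s_j\le\alpha_j/s_j+\varepsilon_j$, with $\alpha_j,\varepsilon_j\ge0$. Then $s_{j+1}^2-s_j^2\le3\alpha_j+2s_{k+1}\varepsilon_j$. Summing and solving the quadratic inequality gives
\[
 s_{k+1}\le s_1+\Big(3\sum_j\alpha_j\Big)^{1/2}+2\sum_j\varepsilon_j .
\]
Apply this to~\eqref{eq:growth}. Use $s_j=\Sigma_j(a)$ with the first bound in~\eqref{eq:h}, and $s_j=|\Sigma_j|$ with the other two. We get $|\Sigma_{k+1}|\le K\Lambda\ell+2\varepsilon+7\min\{W_1,W_2,W_3\}$, where
\begin{gather*}
 W_1=\sum_a\Big(\ell\sum_{\text{samples of }a}(1-\bar x_a)\varrho\Big)^{1/2},\\
 W_2=\Big(\sqrt{mK}\sum_{\text{samples}}\frac\varrho{\sqrt{\bar x_a}}\Big)^{1/2},\qquad
 W_3=\Big(m\log\tfrac Km\sum_{\text{samples}}\frac\varrho{\bar x_a}\Big)^{1/2}.
\end{gather*}
Since $20K^2\le Kc$, the negative term in~\eqref{eq:sigma} absorbs $\varepsilon$. Thus $\widetilde R\lesssim E+\min_i\E W_i$.

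Arm $a$ is sampled in a round $t\in\cP$ with probability at most $\bar x_t(a)/2$. As $\varrho\le1$ and $\sum_a\sqrt{\bar x_t(a)}\le\sqrt{mK}$, Jensen's inequality gives $\E W_2\le\sqrt{mKT}$. For the other two, use
\[
 \varrho\le3(r_t(a)-b_t(a))^2+3(r_{t^-}(a)-b_{t^-}(a))^2+3|b_t(a)-b_{t^-}(a)| .
\]
The anchor is the same at $t^-$ and $t$, so the second terms total at most the sum of the first terms over all samples. For each player and arm, the intervals $(t^-,t]$ are disjoint. This gives $\E W_1\le\sum_a\sqrt{3\ell U_a(b)}$. Taking $b$ constant in time gives $\E W_3\le\sqrt{3mQ\log(K/m)}$.
\end{proof}

\begin{corollary}\label{cor:learn}
Let $L(S)=\sum_t(m-r_t(S))$. Then $\widetilde R\lesssim E+\sqrt{K\ell\min\{V,L(S)\}}$. If $r$ is $\cC$-corrupted, $S=S^*$, and expectations also average over $r$, then
\[
 \widetilde R\lesssim p_{\cL}(E+\cH\ell)+\sqrt{(\cH+K)\,\cC\ell}.
\]
\end{corollary}
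\begin{proof}
By Cauchy--Schwarz, $\sum_a\sqrt{\ell U_a}\le(K\ell\sum_aU_a)^{1/2}$. We have $v_t\le\bar x_t$, and $\bar x_t$ is a convex combination of indicators of $m$-sets. So $\min_b\sum_aU_a(b)\le V$.

Put $x_t=\bar x_t$ in the rounds of $\cP$ that are not clean. Then
\begin{equation}\label{eq:self}
 \widetilde R\ge\E\sum_{t\in\cP}\ip{\ind_S-x_t}{r_t},\qquad \min\{x_t(a),1-x_t(a)\}\ge v_t(a)/2 .
\end{equation}
For $b\equiv1$ this gives $\sum_aU_a(b)\le2\,\E\sum_{t\in\cP}\ip{x_t}{\ind-r_t}\le2(\widetilde R+L(S))$. Solving $\widetilde R\lesssim E+(K\ell(\widetilde R+L(S)))^{1/2}$ proves the bound in $L(S)$.

In the corrupted case take $b_t=\mu$ and put $n_a=\E\sum_{t\in\cP}v_t(a)$. The vector $X_t$ is independent of $v_t$, $x_t$ and the event $\{t\in\cP\}$. Also $(r_t(a)-\mu_a)^2\le2(X_t(a)-\mu_a)^2+2|r_t(a)-X_t(a)|$. Averaging Proposition~\ref{prop:learn} over $r$ gives
\[
 \widetilde R\lesssim E+\sum_a\sqrt{\ell\sigma_a^2n_a}+\sqrt{K\cC\ell}\le E+\Big(\cH\ell\sum_a\delta_an_a\Big)^{1/2}+\sqrt{K\cC\ell}.
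\]
Since $\ip{\ind_{S^*}-x_t}\mu=\sum_a\delta_a|\ind_{S^*}(a)-x_t(a)|$, inequality~\eqref{eq:self} gives $\sum_a\delta_an_a\le2(\widetilde R+\cC)$. Solving yields $\widetilde R\lesssim E+\cH\ell+\sqrt{(\cH+K)\cC\ell}$. The same computation is valid conditional on $\cL\ne\varnothing$, with $\cC/p_{\cL}$ in place of $\cC$. Multiplying that version by $p_{\cL}$ proves the claim.
\end{proof}

\section{Initialization}\label{sec:init}

The identification array has independent entries $I_t(s)$ for $t\in[T]$ and $s\in[M]$. An entry equals each arm with probability $1/(4K^2)$ and is blank otherwise. Put $L_0=24K^2\ell$. Section~\ref{sec:trial} ensures that no follower starts initialization later than the coordinator.

Follower $i$ has a private uniform \emph{identifier} $s_i\in[M]$. It plays $I_t(s_i)$, or a private uniform arm if that entry is blank. As soon as it hears the greeting to $s_i$ in some row, it is \emph{informed}. It then adopts that row, the first one in case of a tie, and enters exchange $0$. In the reference execution it tests only row $J$.

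The coordinator plays private uniform arms until it has $L_0$ hits. It lists every $s$ such that none of these hits was on the arm $I_t(s)$. For each listed $s$ in turn, it speaks the greeting to $s$ in row $J$ until it has $200K\ell$ more hits. Then it enters exchange $0$.

For an interval $\cI$ of rounds write $g(\cI)=\sum_{t\in\cI}g_t$. Initialization \emph{goes wrong} if the coordinator finishes while a follower is uninformed, or if the sum of $g_t$ during the coordinator's initialization exceeds $2500K^2\ell L_0$. Its rounds through $T'$ therefore cost $O(K^4\ell^2)$.

We use a standard estimate. Let $\xi_t\in[0,1]$ be adapted, with conditional means $\bar\xi_t$. For a fixed interval, each of the inequalities
\begin{equation}\label{eq:conc}
 \tfrac12\sum_t\bar\xi_t-4\ell\le\sum_t\xi_t\le2\sum_t\bar\xi_t+4\ell
\end{equation}
fails with probability at most $N^{-4}$. This follows from Markov's inequality, since $\E_te^{-\xi_t}\le e^{-\bar\xi_t/2}$ and $\E_te^{\xi_t}\le e^{2\bar\xi_t}$.

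Call $s$ \emph{light} for $r$ if every interval $\cI$ satisfies
\[
 \sum_{t\in\cI}g_t\ind\{I_t(s)\text{ is not blank}\}\le\frac{g(\cI)}{2K}+4K\ell .
\]

\begin{lemma}[Identification array]\label{lem:array}
With probability at least $1-N^{-2}$ the array is \emph{good}, meaning that both of the following hold.
\begin{enumerate}[label=(\alph*)]
\item For any $L_0$ pairs $(t,a)$ with distinct times, fewer than $L_0$ identifiers satisfy $I_t(s)\ne a$ for all the pairs.
\item For every grid matrix, at most a fraction $2/N$ of the identifiers are not light.
\end{enumerate}
\end{lemma}
\begin{proof}
By a union bound, (a) fails with probability at most $(NM)^{L_0}\exp(-L_0^2/(4K^2))\le N^{-L_0}$. For (b), fix $r$ and apply~\eqref{eq:conc} to $\xi_t=g_t\ind\{I_t(s)\text{ is not blank}\}/K$. Each identifier fails to be light with probability at most $T^2N^{-4}\le1/N$, independently of the others. By Hoeffding's inequality, the fraction exceeds $2/N$ with probability at most $e^{-2N^2}$. There are $(N+1)^N$ grid matrices.
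\end{proof}

\begin{proposition}[Failure probability]\label{prop:init}
For a good array and any grid matrix, the reference execution fails with probability at most $4m/N$.
\end{proposition}
\begin{proof}
Suppose that nobody mishears, all identifiers are light, and~\eqref{eq:conc} holds for the hits of every player in every interval. The exceptions have probability at most $N^{-2}+2m/N+2mT^2N^{-4}\le4m/N$.

Let $\cI$ be an interval within the coordinator's initialization. Call a round \emph{quiet} if $I_t(s_i)$ is blank for all followers. The sum of $g_t$ over the quiet rounds of $\cI$ is at least $g(\cI)/2-4K^2\ell$. Informed followers are still speaking in exchange $0$. So in a quiet round all arms are independent and uniform, and each player has a hit with probability at least $g_t/(3K)$. By~\eqref{eq:conc},
\begin{equation}\label{eq:hits}
 \text{every player has at least }\ \frac{g(\cI)}{12K}-2K\ell\ \text{ hits in }\cI .
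\end{equation}
By Lemma~\ref{lem:array}(a), the coordinator needs at most $201K\ell L_0$ hits. Hence $g(\cI)\le2500K^2\ell L_0$.

An uninformed follower $i$ blocks the arm $I_t(s_i)$, so $s_i$ is listed. Let $\cI$ be the period in which it is greeted. The coordinator's hit probability never exceeds $g_t/K$. If the period is completed, then $200K\ell\le2g(\cI)/K+4\ell$, and so $g(\cI)\ge96K^2\ell$. By~\eqref{eq:hits}, the follower has at least $n$ hits in $\cI$. None of them refutes the greeting, so the follower becomes informed.
\end{proof}

\section{The trial assignment}\label{sec:trial}

The trial starts in round $1$ and does not use the table. In it, each player replaces its observation $Y$ by a private Bernoulli$(Y)$ bit. This preserves expected rewards, so we analyze it for binary matrices. Put $q=\lceil\ell^{1/4}\rceil$, $W=Kq^2\ell$ and $D_0=K\ell^2$.

\begin{enumerate}
\item \emph{Estimate.} The coordinator plays each arm $q^3$ times while the followers play the cyclically next arm. Let $a_0,\ldots,a_{m-1}$ be the arms with the largest empirical means $\hat\mu$, with $a_0$ the worst of them. Call the other arms \emph{outside}. Set $\lambda=(\lfloor q\hat\mu_{a_0}\rfloor-3)/q$ and $u_a=\hat\mu_a+1/q$. The plan is \emph{valid} if $u_a\le\lambda-1/q$ for every outside arm.

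\item \emph{Announce.} There is a window of $q$ rounds for each follower $i$, arm $a$ and value $\lambda'\in\{1/q,\ldots,(q-1)/q\}$. In it, follower $i$ plays $a$. So does the coordinator, unless the plan is valid and $(a,\lambda')=(a_i,\lambda)$. All remaining players take the cyclically next arm. A follower that sees a $1$ in one of its windows has learned $(a_i,\lambda)$ with certainty. At the end of this step the other followers are \emph{alarmed}, and so is the coordinator if the plan is invalid.

\item \emph{Monitor.} Player $i$ plays $a_i$, except that the coordinator sometimes \emph{probes} an outside arm instead. For each outside arm it keeps a number $D_a$, initially $D_0$, and sets $\eta_a=(\lambda-u_a)/(\lambda(1-\lambda))\ge1/q$. While $D_a<T$, it probes $a$ with probability $1/(\eta_aD_a)$. A probe with result $Y$ multiplies $D_a$ by
\[
 1+\eta_a(\lambda-Y)=\begin{cases}u_a/\lambda,&Y=1,\\ (1-u_a)/(1-\lambda),&Y=0.\end{cases}
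\]
Player $i$ is alarmed if it collected less than $\lambda W$ from $a_i$ in its last $W$ monitoring rounds. The coordinator is also alarmed if some $D_a<Kq$ or some arm has been probed $q\ell$ times. In particular, the probing probabilities sum to at most one.

\item \emph{Leave.} An alarmed player plays each arm for $W$ consecutive rounds. A follower then starts initialization. The coordinator first spends $KW$ more rounds on arm $1$.
\end{enumerate}

Let $\tau$ be the round at whose end the first alarm occurs, or $T$ if there is none. The first alarmed player gives every monitoring player $W$ consecutive zeros on its own arm. So everyone is alarmed by round $\tau+KW$. Hence no follower starts initialization after the coordinator, which starts by round $\tau+3KW+1$.

\begin{proposition}[Cost of the trial]\label{prop:trial}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For every $r$ and $S$, the expected regret against $S$ before the coordinator starts initialization is $O(K^3\ell^2)$. This also holds given the outcome of steps 1 and 2.
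\item In the setting of Theorem~\ref{thm:main}(iii), an alarm occurs with probability $O(q/\ell^2)$, with a constant that depends on the instance. The regret in (a) against $S^*$, divided by $\log T$, has limit superior at most $\sum_{a\notin S^*}(\mu^*-\mu_a)/\kl(\mu_a,\mu^*)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Steps 1, 2 and 4 cost at most $m(Kq^3+mKq^2+3KW)\lesssim K^3\ell^2$. Condition on the outcome of steps 1 and 2. Sums below run over the monitoring rounds through $\tau$, in which there are no collisions.

Let $a$ be outside. While $D_a<T$, its expected increment in round $t$ is exactly $\lambda-r_t(a)$. So the sum of $r_t(a)-\lambda$ over those rounds has expectation $D_0-\E D_a^{\rm final}$. The remaining rounds exist only if $D_a^{\rm final}\ge T$, so they contribute at most $D_a^{\rm final}$. Hence
\[
 \E\sum_t(r_t(a)-\lambda)\le D_0 .
\]
On the other hand, the window test ensures that each player collects at least $\sum_t\lambda-W$. Pair the outside arms of $S$ with the players whose arms are not in $S$. Each pair costs at most $D_0+W$. The other arms of $S$ are collected in full, except during at most $Kq\ell$ probes. This proves (a).

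(b) Let $T$ be large. Let $\mathcal G$ be the event that all empirical means have error at most $1/q$ and every follower learns its pair. Then $\Pr(\mathcal G^c)\le2Ke^{-2q}+m(1-\mu^*)^q=o(\ell^{-2})$, so by (a) the event $\mathcal G^c$ contributes $o(1)$. On $\mathcal G$ the plan is valid, the assigned arms form $S^*$, and
\[
 \mu_{a_0}=\mu^*,\qquad \mu^*-5/q\le\lambda\le\mu^*-2/q,\qquad \mu_a\le u_a\le\mu_a+2/q .
\]
Fix such a plan and an outside arm $a$. Its successive multipliers are i.i.d.\ copies of a variable $\xi\le q$. Since $\mu_a\le u_a<\lambda$,
\[
 \E\log\xi\ge\kl(u_a,\lambda),\qquad \E\xi^{-1}\le1,\qquad
 \E\xi^{-1/2}\le\sqrt{u_a\lambda}+\sqrt{(1-u_a)(1-\lambda)}\le\rho_0,
\]
where $\rho_0<1$ does not depend on $T$. By Wald's identity, the expected number of probes until $D_a\ge T$ is at most $\log(qT)/\kl(u_a,\lambda)$. Each costs $\mu^*-\mu_a$, and there is no other expected regret in monitoring rounds through $\tau$.

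By the maximal inequality for the supermartingale $1/D_a$, the value $D_a$ falls below $Kq$ with probability at most $Kq/D_0=q/\ell^2$. By Markov's inequality for $D_a^{-1/2}$, the arm is probed $q\ell$ times with probability at most $\sqrt T\rho_0^{q\ell-1}\le1/T$. Probes remove at most $W/q$ rounds from a window. So by Hoeffding's inequality, some window test fails with probability at most $mTe^{-2W/q^2}\le1/T$. An alarm thus has probability $O(q/\ell^2)$.

Steps 1 and 2 cost $O(q^3)=o(\ell)$, and step 4 costs $O(Wq/\ell^2)=o(\ell)$ in expectation. Finally $(u_a,\lambda)\to(\mu_a,\mu^*)$ uniformly on $\mathcal G$, and $\kl$ is lower semicontinuous.
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Short horizons.}
If $m^{3/2}\sqrt{KT}\le K^{13}$, the strategy of~\cite{gan} has regret $\lesssim m^{3/2}\sqrt{KT}\ell^2\le E$ on every matrix. This gives (i) and (ii). Otherwise $E\le m^{3/2}\sqrt{KT}\ell^2$, so the first inequality of (i) follows from the second. We now treat this case.

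\emph{One fixed table.}
Fix a good identification array and a grid matrix $r$. Given $J=j$, the reference execution reads only row $j$. Its total reward, averaged over private coins, is a function of that row with values in $[0,N]$. These $M$ values are i.i.d. Their mean is the expected reward analyzed in Sections~\ref{sec:learner}--\ref{sec:trial}. By Hoeffding's inequality, their average falls more than $1$ below this mean with probability at most $e^{-2N^2}$.

The actual and reference executions agree unless, in the reference execution, some $n$ consecutive hits of a follower $i$ fail to refute the greeting to $s_i$ in a row other than $J$. Fix $i$, $j$ and row $j$. Let $f_s$ be the probability of this event over private coins, given $J=j$ and $s_i=s$. It is a function of the entries for the greeting to $s$ in the other rows. So $f_1,\ldots,f_M$ are independent. The reference execution never reads these entries, whence $\E f_s\le MT(1-1/K)^n\le1/N$. By Hoeffding's inequality, the average of the $f_s$ exceeds $2/N$ with probability at most $e^{-2N^2}$.

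Take a union bound over $i$, $j$ and all $(N+1)^N$ grid matrices, and include Lemma~\ref{lem:array}. With probability $1-O(N^{-2})$ over the table, the actual expected reward on every grid matrix is at least the analyzed one minus $1+mT\cdot2m/N\le1+2m$. Fix such a table.

\emph{Regret decomposition.}
By Proposition~\ref{prop:init}, rounds after a failure cost at most $mT\cdot4m/N\le4m$. Thus, on every grid matrix, the actual expected regret against $S$ is at most
\begin{equation}\label{eq:total}
 R_{\rm trial}+O(K^4\ell^2)\Pr(\text{alarm})+\widetilde R+O(m),
\end{equation}
where $R_{\rm trial}$ is the quantity bounded in Proposition~\ref{prop:trial}. The same holds after averaging over a random grid matrix.

\emph{Parts (i) and (ii).}
Let $S$ be optimal for the original matrix in (i), and let $S=S^*$ in (ii). Random rounding preserves the expected regret against $S$, and it changes the entries by at most $1$ in total. So $L(S)$, $Q$, $V$ and $\cC$ increase by at most $2$. Proposition~\ref{prop:learn}, Corollary~\ref{cor:learn} and Proposition~\ref{prop:trial}(a) now give (ii) and all terms of (i) except the one in $\Gamma$. That term follows from $Q\le\sum_{t,a}r_t(a)\le K\Gamma/m$.

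\emph{Part (iii).}
The rounded rewards are i.i.d.\ with the same means, so they are $0$-corrupted with $\cH\le\sum_a1/\delta_a$. Learning starts only after an alarm. By Corollary~\ref{cor:learn} and Proposition~\ref{prop:trial}(b), the two middle terms of~\eqref{eq:total} total at most $O(\ell^2)\cdot O(q/\ell^2)=o(\log T)$. Proposition~\ref{prop:trial}(b) bounds the first term.
\end{proof}

\section{Computational and storage complexity}\label{sec:complexity}

The table has $O(M^2T)$ cells, counting a uniform real number as one cell. A player needs one counter for each word in each row that it listens to. Apart from finding the anchors, sampling the table and running the strategy take polynomially many exact arithmetic operations in $K$ and $T$. Each anchor solves a separable strictly concave program with one linear constraint. We assume that it is solved exactly, and we make no claim about bit complexity.

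\end{document}
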